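# Characterizing and Learning Equivalence Classes of Causal Graphs under Interventions and Batch Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

General (soft) interventions reveal causal structure through conditional distributions that stay the same across datasets. This presupposes a common measurement scale. We study continuous variables that are distorted by a separate unknown increasing function in every dataset, including the control. Batch and treatment are then completely confounded.

We characterize the resulting equivalence classes graphically. Targets may be unknown and confounders may be hidden, with models defined by their independence and invariance relations. The only relations lost are the marginal invariances of an explicit set of nodes. For DAGs with known targets, the interventional Markov equivalence class survives intact.

For positive Lipschitz densities on a cube, under a faithfulness assumption that we prove generic, we give a consistent algorithm that uses only within-dataset ranks. For DAGs, it also removes the batch effect from every untargeted variable that has a parent.

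Finally, for DAGs we characterize two coarser equivalences: algebraic equivalence of Gaussian models, and equivalence up to arbitrarily small error when interventions may be arbitrarily strong.

## 1. Introduction

A perfect intervention cuts the edges into its targets, and this can be seen within the dataset it produces. A general intervention only modifies the mechanisms of its targets. Yang, Katcoff and Uhler (2018) proved that both kinds identify the same equivalence class of directed acyclic graphs (DAGs), the $\mathcal I$-MEC. This settled a conjecture of Hauser and Bühlmann (2012).

Their result rests on comparisons between datasets: an untargeted variable has the same conditional distribution, given its parents, in the experiment and in the control. In genomics, however, datasets produced on different days or instruments are often distorted differently, gene by gene (Leek et al., 2010). If each experiment is run in its own batch, every one of these invariances can fail. Normalizing each dataset does not help, since it removes the biological response together with the distortion. Perfect interventions are unaffected, because conditional independence (CI) does not depend on the scale.

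In this paper, we determine what general interventions identify when no two datasets share a scale. The main idea is that an untargeted mechanism is a function of several variables, while each batch effect is a function of one. The mechanism can therefore be recognized after distortion and used as a calibration standard.

We show that batch effects act exactly like an enlargement of each target set (Theorem 3.8). This holds for unknown targets and for Markov models with hidden confounders. For positive Lipschitz densities on a cube, we determine which batch effects are themselves generically identifiable (Theorem 3.12). Under the same regularity and a generic faithfulness assumption, we give a consistent algorithm (Section 4).

Section 3.3 shows, for DAGs, where the equivalence between general and perfect interventions breaks down. In particular, if models are compared up to arbitrarily small error and intervention strength is unbounded, some orientations require $p-1$ non-adaptive general interventions on $p$ variables. With perfect interventions, $\lceil\log_2p\rceil$ suffice.

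## 2. Related Work

### 2.1. Identifiability of causal graphs

The characterization of Yang et al. (2018) has been extended to unknown targets (Squires et al., 2020), to hidden confounders (Kocaoglu et al., 2019), and to both (Jaber et al., 2020). Zhou et al. (2025) treat perfect interventions with hidden confounders. These works, like invariant causal prediction (Peters et al., 2016), compare distributions on a common scale. Zhang and Li (2026) include a measurement model for interventional count data, with a latent linear DAG. We are not aware of an earlier characterization under arbitrary dataset-specific increasing distortions.

### 2.2. Batch correction and rank methods

Standard corrections assume equal marginals (Bolstad et al., 2003), a design that separates batch from treatment (Johnson et al., 2007), or known control genes (Gagnon-Bartsch and Speed, 2012). Harris and Drton (2013) learn a DAG from the ranks of a single Gaussian copula dataset.

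Several of our tools have precedents.

- Athey and Imbens (2006) identify a monotone distortion from an untreated group.
- Identification at the edge of the support goes back to Chamberlain (1986).
- Iterating a monotone map to a fixed point is used by Torgovitsky (2015) and by D'Haultfœuille and Février (2015).
- Gao et al. (2016) measure causal strength by functionals of the mechanism alone.
- Our genericity proof follows Meek (1995) and the interpolation argument of Boeken et al. (2024).

## 3. Identifiability under batch effects

### 3.1. Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph on $V=[p]$. Bidirected edges stand for hidden common causes, and a DAG has none. The ancestors $\mathrm{an}(A)$ and descendants $\mathrm{de}(A)$ of a set include the set itself. A *district* $D$ is a component of the bidirected edges, and its *block* is $D\cup\mathrm{pa}(D)$.

We write $A\perp B\mid C$ for m-separation, which is d-separation in a DAG. Graphs with the same separations are *Markov equivalent*. For DAGs this means equal skeletons and v-structures (Verma and Pearl, 1990). For mixed graphs, the graphical test of Ali et al. (2009) applies to the associated maximal ancestral graphs. We use three standard facts.

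- **(F1)** Separation satisfies decomposition, weak union, contraction and intersection (Sadeghi and Lauritzen, 2014).
- **(F2)** Take the subgraph induced on $\mathrm{an}(A\cup B\cup C)$ and turn each of its blocks into an undirected clique. Then $A\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in this graph (Richardson, 2003).
- **(F3)** Every DAG has a strictly positive faithful distribution on binary variables, and a faithful Gaussian distribution (Meek, 1995; Spirtes et al., 2000).

There is a control dataset $e=0$, and there are experiments $e=1,\dots,m$ with targets $\mathcal I=(I_1,\dots,I_m)$. For $I\subseteq V$, the graph $\mathcal G^I$ is $\mathcal G$ with an extra node $\zeta$ and edges $\zeta\to i$ for $i\in I$.

**Definition 3.1.** $\mathcal M_{\mathcal I}(\mathcal G)$ is the set of families $(f^0,\dots,f^m)$ of strictly positive Lebesgue densities such that

1. every $f^e$ satisfies the CI relations given by separation in $\mathcal G$;
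2. $f^e(x_j\mid x_C)=f^0(x_j\mid x_C)$ whenever $\zeta\perp j\mid C$ in $\mathcal G^{I_e}$.

For a DAG, these are exactly the families generated by general interventions (Yang et al., 2018, Proposition 3.8). With hidden variables, the model is defined by its independences and invariances, in the manner of Kocaoglu et al. (2019).

A *batch map* is a coordinatewise map $h=(h_1,\dots,h_p)$ in which each $h_j$ is an increasing bijection, locally absolutely continuous together with its inverse. We write $h_\#f$ for the density of $h(X)$ when $X\sim f$.

**Definition 3.2.** $\mathcal B_{\mathcal I}(\mathcal G)$ is the set of families $(h^0_\#f^0,\dots,h^m_\#f^m)$, where $(f^e)\in\mathcal M_{\mathcal I}(\mathcal G)$ and $h^0,\dots,h^m$ are batch maps. The pairs $(\mathcal G,\mathcal I)$ and $(\mathcal H,\mathcal J)$ are *batch equivalent* if $\mathcal B_{\mathcal I}(\mathcal G)=\mathcal B_{\mathcal J}(\mathcal H)$.

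Allowing $\mathcal I\ne\mathcal J$ covers unknown targets. The range of the variables does not affect batch equivalence, so we use $\mathbb R$ or $[0,1]$ as convenient.

### 3.2. Main Results

**Definition 3.3.** An edge $v\to w$ or $v\leftrightarrow w$ is *spared* by $I$ if the district of $w$ in the subgraph induced on $\mathrm{an}(\{v,w\})$ contains no node of $I$. A node is *anchored* if it is an endpoint of a spared edge. Let $K(I)$ be the set of anchored nodes. The *closure* of $I$ is
$$\bar I=I\cup\big(V\setminus K(I)\big).$$

In a DAG, an edge is spared when its head is not a target. The closure then adds only the roots that have no untargeted child.

We first remove redundant conditioning variables. For $j\notin C$, let $C^\circ$ be the set of $r\in C$ that are not separated from $j$ by $C\setminus\{r\}$ in $\mathcal G$. Call the pair $(j,C)$ *tight* if $C^\circ=C\neq\emptyset$. Call it *$I$-invariant* if $\zeta\perp j\mid C$ in $\mathcal G^I$.

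**Lemma 3.4.** The pair $(j,C)$ is $I$-invariant if and only if $(j,C^\circ)$ is. Either $C^\circ$ is empty or $(j,C^\circ)$ is tight. Moreover:

(a) The separations of $\mathcal G^I$ are determined by the separations of $\mathcal G$, the $I$-invariant tight pairs, and the set $V\setminus\mathrm{de}(I)$.

(b) Given condition 1 of Definition 3.1, it suffices to check condition 2 for the $I_e$-invariant tight pairs and for the one-variable marginals outside $\mathrm{de}(I_e)$.

**Lemma 3.5.**

(a) $K(I)$ is the union of the sets $C\cup\{j\}$ over all $I$-invariant tight pairs.

(b) $I$ and $\bar I$ have the same invariant tight pairs. In particular, $K(\bar I)=K(I)$.

(c) $V\setminus\mathrm{de}(\bar I)=K(I)\setminus\mathrm{de}(I)$.

Next, we introduce quantities that batch maps cannot change. Call a density *regular* if it is positive and Lipschitz on $[0,1]^p$. Fix a regular $f^e$ and a tight pair $(j,C)$. Let $F_e(\cdot\mid x)$ be the distribution function of $X_j$ given $X_C=x$, and let $Y_x$ be a draw from it. Write $\mathbf 1_r$ for the $r$th unit vector. For $r\in C$, define
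$$\alpha_e(r)=\mathbb P(Y_{\mathbf 1_r}\le Y_0),\qquad \beta_e(r)=\mathbb P(Y_{X_r\mathbf 1_r}\le Y_0),\qquad \beta_e(j)=\mathbb P(X_j\le Y_0).$$
Here $X_r$ and $X_j$ are drawn from their marginals under $f^e$, and $Y_0$ is independent of the other draws.

**Proposition 3.6.** Let $(f^e)\in\mathcal B_{\mathcal I}(\mathcal G)$ be regular, and let $(j,C)$ be an $I_e$-invariant tight pair. Then $\alpha_e(r)=\alpha_0(r)$ for all $r\in C$. Also, $\beta_e(v)=\beta_0(v)$ for all $v\in C\cup\{j\}$ outside $\mathrm{de}(I_e)$.

**Definition 3.7.** A regular family in $\mathcal M_{\mathcal I}(\mathcal G)$ is *rank-faithful* if $f^0$ is faithful to $\mathcal G$ and the following hold for every experiment $e$ and every tight pair $(j,C)$.

1. If the pair is not $I_e$-invariant, then $\alpha_e(r)\ne\alpha_0(r)$ for some $r\in C$.
2. If it is $I_e$-invariant, then $\beta_e(v)\neq\beta_0(v)$ for all $v\in C\cup\{j\}$ that lie in $\mathrm{de}(I_e)$.

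We can now state the graphical characterization. Each closure is taken in its own graph.

**Theorem 3.8.** The pairs $(\mathcal G,\mathcal I)$ and $(\mathcal H,\mathcal J)$ are batch equivalent if and only if $\mathcal G^{\bar I_e}$ and $\mathcal H^{\bar J_e}$ are Markov equivalent for every experiment $e$.

The proof needs rank-faithful families to exist. They are in fact typical.

**Lemma 3.9.** Let $\mathcal D$ be a DAG, possibly with hidden nodes, whose latent projection is $\mathcal G$. Give every node the range $[0,1]$. Consider the collections of positive Lipschitz mechanisms for the control and for the targets of each experiment, with the Lipschitz norm. Those whose observed family is rank-faithful form an open dense set.

*Proof of Theorem 3.8.* We first show that
$$\mathcal B_{\mathcal I}(\mathcal G)=\mathcal B_{\bar{\mathcal I}}(\mathcal G).\tag{1}$$
The inclusion $\subseteq$ holds because adding targets removes separations. Conversely, take $(f^e)\in\mathcal M_{\bar{\mathcal I}}(\mathcal G)$. In experiment $e$, apply to each $v\notin K(I_e)$ the quantile map that gives it its control marginal. This preserves the CI relations.

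By Lemma 3.5(b), the invariances of the $I_e$-invariant tight pairs held before this change. By Lemma 3.5(a), they involve no transformed variable, so they still hold. A node outside $\mathrm{de}(I_e)$ now has its control marginal: by Lemma 3.5(c) if it is anchored, and by construction otherwise. Lemma 3.4(b) places the new family in $\mathcal M_{\mathcal I}(\mathcal G)$. This proves (1), and the "if" direction follows from Definition 3.1.

Now suppose the pairs are batch equivalent. By Lemma 3.9 each has a rank-faithful family, and this family also lies in the batch model of the other.

Batch maps preserve CI relations, so $\mathcal G$ and $\mathcal H$ have the same separations and the same tight pairs. Fix $e$. If a tight pair is invariant in one graph, Proposition 3.6 gives $\alpha_e=\alpha_0$ for the rank-faithful family of the other. The pair is therefore invariant in both. By Lemma 3.5(a), the two graphs have the same anchored set $K$.

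Every $v\in K$ belongs to a common invariant tight pair. The same argument with $\beta(v)$ shows that $v\in\mathrm{de}_{\mathcal G}(I_e)$ if and only if $v\in\mathrm{de}_{\mathcal H}(J_e)$. By Lemma 3.5(b,c), the three objects in Lemma 3.4(a) agree for $\mathcal G^{\bar I_e}$ and $\mathcal H^{\bar J_e}$. ∎

**Example 3.10.** For $1\to2\to3$ with target $\{2\}$, only the edge $2\to3$ is spared, and the closure is $\{1,2\}$. This pair is batch equivalent to $1\leftarrow2\to3$ with target $\{1,2\}$, but not to that graph with target $\{2\}$.

With confounding, information is lost even for known targets. For target $\{1\}$, the graph $1\leftrightarrow2$ is batch equivalent to the graph with both $1\leftrightarrow2$ and $1\to2$. On a common scale, the marginal of $X_2$ would distinguish them.

**Corollary 3.11.** Two DAGs with the same targets $\mathcal I$ are batch equivalent if and only if they are in the same $\mathcal I$-MEC.

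*Proof.* By Yang et al. (2018, Theorem 3.9), Markov equivalent DAGs are in the same $\mathcal I$-MEC exactly when they agree on every edge between some $I_e$ and its complement. Such DAGs have the same $\mathcal M_{\mathcal I}$, and hence the same $\mathcal B_{\mathcal I}$.

Conversely, batch equivalent DAGs have equal closures by Theorem 3.8. Consider an edge between $i\in I_e$ and $j\notin I_e$. If $j\notin\bar I_e$, its direction is fixed by the presence or absence of the v-structure $\zeta\to i\leftarrow j$. If $j\in\bar I_e$, then $j$ is a root in both DAGs. ∎

The anchored nodes also describe which batch effects can be undone. Two corrections of the same data differ by a batch map $\psi$, so we ask which $\psi$ leave the model intact.

**Theorem 3.12.** Let $(f^e)\in\mathcal M_{\bar{\mathcal I}}(\mathcal G)$ be regular, and fix an experiment $e$. Call a batch map $\psi$ *admissible* if replacing $f^e$ by $\psi_\#f^e$ keeps the family in $\mathcal M_{\bar{\mathcal I}}(\mathcal G)$.

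(a) Every $\psi$ that is the identity on $K(I_e)$ is admissible.

(b) If $\psi$ is admissible and $(j,C)$ is an $I_e$-invariant tight pair, then $\psi_j$ is the identity. So is $\psi_r$ for each $r\in C$ such that $t\mapsto F_0(\cdot\mid t\mathbf 1_r)$ is constant on no interval.

(c) In the space of Lemma 3.9, the last condition holds for all tight pairs and all $r$ on a dense $G_\delta$ set. On that set, the batch effect relative to the control is determined exactly on $K(I_e)$.

Some regularity is needed. In the model $X_2=X_1+N$ on $\mathbb R^2$, an intervention that shifts $X_1$ looks exactly like a batch shift of both variables.

### 3.3. Extension to Gaussian and approximate models

In this subsection all graphs are DAGs, and $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$. We consider two other notions of equivalence. Each leads to the same criterion with a larger closure:
$$I^{g}=I\cup\{j\notin I:\ \mathrm{fa}(j)\cap\mathrm{fa}(k)=\emptyset\text{ for all }k\notin I\cup\{j\}\},$$
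$$I^{a}=\mathrm{de}(I)\cup\{j:\ \text{every neighbor of }j\text{ lies in }\mathrm{de}(I)\}.$$

Under batch maps, a Gaussian distribution retains exactly its correlation matrix. Let $\mathcal R_{\mathcal I}(\mathcal G)$ be the set of tuples $(R^0,\dots,R^m)$ of correlation matrices of Gaussian families in $\mathcal M_{\mathcal I}(\mathcal G)$.

**Theorem 3.13.** The sets $\mathcal R_{\mathcal I}(\mathcal G)$ and $\mathcal R_{\mathcal J}(\mathcal H)$ satisfy the same polynomial equations if and only if $\mathcal G^{I_e^g}$ and $\mathcal H^{J_e^g}$ have the same skeleton and v-structures for every $e$. In that case, the two sets coincide near $(R,\dots,R)$ for every $R$ faithful to $\mathcal G$.

The second notion concerns testing. At every sample size, a test has no power beyond its level against a total variation limit of its null hypothesis.

**Theorem 3.14.** The sets $\mathcal B_{\mathcal I}(\mathcal G)$ and $\mathcal B_{\mathcal J}(\mathcal H)$ have the same closure in total variation if and only if $\mathcal G^{I_e^a}$ and $\mathcal H^{J_e^a}$ have the same skeleton and v-structures for every $e$.

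Neither loss occurs for perfect interventions with known targets. Their equivalence class is determined by the CI relations within each dataset (Hauser and Bühlmann, 2012). These relations survive batch maps and total variation limits, and they are polynomial equations in the Gaussian case. Thus $\lceil\log_2p\rceil$ perfect interventions that separate all pairs of nodes still distinguish all DAGs.

**Corollary 3.15.** Let $p\ge3$. Suppose $\mathcal I$ distinguishes, in the sense of Theorem 3.14, every two complete DAGs that differ by exchanging their last two nodes. Then $\mathcal I$ contains at least $p-1$ distinct single-node targets.

*Proof.* Let $a,b$ be the last two nodes. Unless $I$ is $\{a\}$ or $\{b\}$, the set $I^a$ is the same in both DAGs and contains both of these nodes or neither. The augmented DAGs are then Markov equivalent. So the single-node targets must meet every pair of nodes. ∎

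This collapse comes from arbitrarily strong interventions. For $\Lambda>1$, define $\mathcal B^\Lambda_{\mathcal I}(\mathcal G)$ as in Definition 3.2, with the extra requirement that $\Lambda^{-1}\le f^e/f^0\le\Lambda$ before the batch maps are applied.

**Proposition 3.16.** For every $\Lambda>1$, the set $\mathcal B^\Lambda_{\mathcal I}(\mathcal G)$ is closed in total variation among families of positive densities. If two pairs are not batch equivalent, then their sets $\mathcal B^\Lambda$ have different closures.

## 4. Consistent algorithm for learning from ranks

### 4.1. Preliminaries

We observe at least $n$ independent samples from each $h^e_\#f^e$, where $(f^e)\in\mathcal M_{\mathcal I}(\mathcal G)$ is regular. The graph, the targets and the batch maps are unknown. Replace every value by its normalized rank within its own variable and dataset. The result does not depend on the batch maps.

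In this section, $F_e(y\mid x)$ refers to the copula of $f^e$. Passing to copulas leaves $\alpha_e$ and $\beta_e$ unchanged.

For a pair $(j,C)$, divide $[0,1]^C$ into cubes of side $b=1/\lceil n^{1/(2|C|+2)}\rceil$. Let $\hat F_e(\cdot\mid x)$ be the empirical distribution function of the ranks of $X_j$ among the samples in the cube containing $x$. Substituting $\hat F_e$ and uniform marginals gives $\hat\alpha_e$ and $\hat\beta_e$. For example, $\hat\alpha_e$ is a Mann–Whitney statistic between two corner cubes. We say that two estimates *agree* if they differ by at most $1/\log n$.

### 4.2. Main Results

Algorithm 1 answers the separation queries that a constraint-based method asks. It takes a bound $s$ such that every block of $\mathcal G$ has at most $s+1$ nodes. For a DAG, this is a bound on the in-degree. The choice $s=p-1$ is always valid.

> **Algorithm 1: Separation and calibration from ranks**
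>
> 1. For $r\in C$, declare $j\perp r\mid C\setminus\{r\}$ in $\mathcal G$ if $\hat F_0(y\mid x)$ and $\hat F_0(y\mid x')$ agree for all $y$ and all $x,x'$ that differ only in coordinate $r$. Use these tests to compute the sets $C^\circ$.
> 2. For each experiment $e$, mark every tight pair $(j,C)$ with $|C|\le s$ for which $\hat\alpha_e(r)$ and $\hat\alpha_0(r)$ agree for all $r\in C$.
> 3. For each node $v$ in a marked pair, choose one such pair. Mark $v$ if $\hat\beta_e(v)$ and $\hat\beta_0(v)$ agree.
> 4. To answer the query $\zeta\perp j\mid C$ for experiment $e$, compute $C^\circ$. If it is nonempty, apply the test of step 2 to $(j,C^\circ)$. Otherwise answer yes exactly when $j$ is marked.
> 5. For each marked pair $(j,C)$, output $\hat\psi_j=\hat F_0(\cdot\mid0)^{-1}\circ\hat F_e(\cdot\mid0)$.

The map $\hat\psi_j$ estimates the *calibration map* $\psi_j$. This map sends the rank of a value of $X_j$ in experiment $e$ to the rank that the same undistorted value has in the control.

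**Theorem 4.1.** Suppose $(f^e)$ is regular and rank-faithful. With probability tending to one as $n\to\infty$, Algorithm 1 reports exactly the separations of $\mathcal G$ and the separations $\zeta\perp j\mid C$ of every $\mathcal G^{\bar I_e}$. It therefore determines the batch equivalence class. Every $\hat\psi_j$ converges uniformly in probability to the calibration map. Steps 2 and 3 use $O(m\,s\,p^{s+1})$ tests.

For a DAG with known targets, this gives the $\mathcal I$-MEC by Corollary 3.11. In any DAG, $(j,\mathrm{pa}(j))$ is an invariant tight pair for each untargeted node $j$ that has a parent. The algorithm thus recovers the interventional marginal of every such variable in the units of the control, without being told the targets.

## 5. Discussion

We have shown that general interventions do not need a common measurement scale. Batch effects enlarge each target set to its closure and change nothing else in the Markov model. Under regularity and rank-faithfulness, the remaining structure can be learned from ranks. The equivalence with perfect interventions is less robust: it fails for Gaussian models, and it fails for approximate models unless intervention strength is bounded.

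The results have several limitations.

- The guarantees are asymptotic, and we report no experiments. The estimator uses samples near the edges of the cube and converges slowly for large conditioning sets.
- Rank-faithfulness excludes an intervention that merely applies an increasing map to the output of a target with parents.
- With hidden variables, we have not used Verma constraints or inequality constraints, which may distinguish more graphs.
- Batch effects that add noise, such as dataset-specific dropout, are not covered. Characterizing their equivalence classes is a natural next problem.

## A. Proofs from Section 3

### A.1. Proofs from Section 3.2

*Proof of Lemma 3.4.* Let $N=C\setminus C^\circ$. Repeated use of intersection gives $j\perp N\mid C^\circ$ in $\mathcal G$. Since $\zeta$ has only outgoing edges, this says that $j\perp N\mid C^\circ\cup\{\zeta\}$ in $\mathcal G^I$.

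If $j\perp\zeta\mid C$, intersection gives $j\perp N\cup\{\zeta\}\mid C^\circ$. If $j\perp\zeta\mid C^\circ$, contraction gives the same statement. That statement implies both invariances, so they are equivalent.

Suppose $r\in C^\circ$ were separated from $j$ by $C^\circ\setminus\{r\}$. Contraction and weak union would give $j\perp r\mid C\setminus\{r\}$, a contradiction. So $(j,C^\circ)$ is tight unless $C^\circ=\emptyset$.

We have $\zeta\perp j$ exactly when $j\notin\mathrm{de}(I)$. Also, $f(x_j\mid x_C)=f(x_j\mid x_{C^\circ})$ for every $f$ satisfying condition 1. These two facts give (b).

For (a), it suffices to consider separations between single nodes. We have determined those with endpoint $\zeta$, and those that condition on $\zeta$ are separations of $\mathcal G$. Now let $a,b\in V$ and $C\subseteq V$. An open walk from $a$ to $b$ either avoids $\zeta$ or splits at $\zeta$, and two open walks ending at $\zeta$ can be joined. Hence $a\perp b\mid C$ in $\mathcal G^I$ if and only if this holds in $\mathcal G$ and $C$ separates $\zeta$ from $a$ or from $b$. ∎

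*Proof of Lemma 3.5.* For a pair $(j,C)$, let $A=\mathrm{an}(C\cup\{j\})$, and form the undirected graph of (F2) on $A$. Let $Q$ be the component of $j$ after $C$ is deleted. Adding $\zeta$ joins it to exactly those blocks whose district meets $I$. Therefore
$$(j,C)\text{ is }I\text{-invariant}\iff\text{every block that meets }Q\text{ has its district disjoint from }I.\tag{2}$$

Take a spared edge $v\to w$ or $v\leftrightarrow w$. In the second case, name the endpoints so that $w$ is not an ancestor of $v$. Put $A=\mathrm{an}(\{v,w\})$ and $C=A\setminus\{w\}$. The node $w$ has no child in $A$, so it lies only in the block of its own district. By (2), $(w,C)$ is invariant. Since $v$ and $w$ are adjacent, $v\in C^\circ$. Thus both nodes belong to the invariant tight pair $(w,C^\circ)$. Note for later use that $C^\circ\cup\{w\}$ lies within one block of $\mathcal G$.

Conversely, let $(j,C)$ be an invariant tight pair, and consider a block that meets $Q$. By (2), every edge within $A$ that has an arrowhead in its district is spared. So if the block has at least two nodes, all of them are anchored.

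By tightness and (F2), every $r\in C$ is adjacent to $Q$. Since $Q$ is connected and $C\ne\emptyset$, every node of $Q\cup C$ lies in a block of size at least two that meets $Q$. Hence $Q\cup C\subseteq K(I)$, which proves (a).

It also follows that every block meeting $Q$ lies in $K(I)$. Passing from $I$ to $\bar I$ adds no target to these blocks, so the pair stays invariant by (2). Adding targets creates no separation, which proves (b).

For (c), let $j\in K(I)\setminus\mathrm{de}(I)$. The set $\mathrm{an}(j)$ contains no target, so every edge within it is spared. Hence $\mathrm{an}(j)\subseteq K(I)\setminus I$, and $j\notin\mathrm{de}(\bar I)$. The other inclusion is immediate. ∎

*Proof of Proposition 3.6.* There is a batch map $\psi$ such that $f^0$ and $\psi_\#f^e$ satisfy the invariances of $\mathcal G^{I_e}$. Hence
$$F_e(y\mid x)=F_0\big(\psi_j(y)\mid\psi_C(x)\big)\tag{3}$$
almost everywhere, and by continuity everywhere.

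Each $\psi_v$ fixes $0$ and $1$. So the increasing map $\psi_j$ carries the laws of $Y_0$ and $Y_{\mathbf 1_r}$ under $f^e$ to their laws under $f^0$. This gives $\alpha_e(r)=\alpha_0(r)$.

If $v\notin\mathrm{de}(I_e)$, then $\psi_v$ also carries the marginal of $X_v$ under $f^e$ to its marginal under $f^0$. Together with $\psi_C(t\mathbf 1_r)=\psi_r(t)\mathbf 1_r$, this gives $\beta_e(v)=\beta_0(v)$. ∎

*Proof of Lemma 3.9.* Every collection gives a regular family in $\mathcal M_{\mathcal I}(\mathcal G)$, since d-separation in $\mathcal D^I$ agrees with m-separation in $\mathcal G^I$. Rank-faithfulness consists of finitely many open conditions, so it suffices to show that each is dense.

Each condition follows from the nonvanishing of one of the following:

- a difference $\alpha_e(r)-\alpha_0(r)$;
- a difference $\beta_e(v)-\beta_0(v)$;
- for faithfulness, a difference $F_0(y\mid\mathbf 1_r)-F_0(y\mid0)$ with $r\in C^\circ$.

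Along the line segment between two collections, the densities are polynomial in the parameter and bounded away from zero. Each difference is therefore analytic on the segment. It suffices to find one *witness* collection at which the difference is nonzero.

We may use witnesses whose mechanisms are positive step functions on a product of cells. Indeed, mollifying and renormalizing gives Lipschitz mechanisms that are uniformly bounded above and below. They converge at every point with no coordinate on an interior cell boundary. By dominated convergence, the differences converge as well. We turn a finite model into a step model by giving each state of a node its own cell of $[0,1]$, on which the variable is uniform.

By (F3), take a positive binary model $W$ faithful to $\mathcal D$. Take an independent one, $Z$, faithful to $\mathcal D^{I_e}$. Conditioning $Z$ on the two values of $\zeta$ gives a control and an experiment. We relabel binary states as needed.

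*Faithfulness.* For $r\in C^\circ$, relabel so that
$$\kappa=\mathbb P(W_j=1\mid W_C=0)-\mathbb P(W_j=1\mid W_C=\mathbf 1_r)\neq0.$$
Then $W$ is a witness.

*Condition 1.* Let $(j,C)$ be tight and not invariant, and let $r\in C$. Relabel so that $\kappa\ne0$ and so that $a=\mathbb P(Z_j=1\mid Z_C=0)$ differs between the control and the experiment. Give each node $v$ the state $(Z_v,W_v)$, with the same $W$ in both datasets.

Let the first cell of each node of $C$ be $(0,0)$, and let the last cell of $r$ be $(0,1)$. Order the cells of $j$ as $(0,0),(0,1),(1,1),(1,0)$. The draws $Y_0$ and $Y_{\mathbf 1_r}$ have the same law of $Z_j$, so the outcomes in which their $Z_j$ values differ cancel by symmetry. The remaining outcomes give
$$2\alpha(r)-1=\big((1-a)^2-a^2\big)\kappa=(1-2a)\kappa.$$
This differs between the two datasets.

*Condition 2.* Let $(j,C)$ be tight and invariant, and let $v\in C\cup\{j\}$ lie in $\mathrm{de}(I_e)$. Use $Z$ alone. The conditional law of $Z_j$ given $Z_C$ is the same in both datasets, while the weights of the two cells of $v$ differ.

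If $v\in C$, relabel so that $Z_j$ depends on $Z_v$ when the other coordinates in $C$ are zero. Then $\mathbb P(Y_{t\mathbf 1_v}\le Y_0)$ takes different values on the two cells. If $v=j$, the decreasing function $\mathbb P(t\le Y_0)$ has different averages on the two cells. In both cases, $\beta_e(v)\ne\beta_0(v)$. ∎

*Proof of Theorem 3.12.* (a) By Lemmas 3.4(b) and 3.5, the invariances to be checked for $\bar I_e$ involve only nodes of $K(I_e)$.

(b) Both $f^e$ and $\psi_\#f^e$ have the conditional distribution function $F_0$. As in (3),
$$F_0(y\mid x)=F_0\big(\psi_j(y)\mid\psi_C(x)\big)\quad\text{for all }x,y.$$
Put $x=0$. Since $F_0(\cdot\mid0)$ is strictly increasing, $\psi_j$ is the identity.

The continuous map $k(t)=F_0(\cdot\mid t\mathbf 1_r)$ now satisfies $k\circ\psi_r=k$. Suppose $\psi_r$ is not the identity, and take a maximal open interval on which it has no fixed point. All orbits in this interval converge to the same endpoint. Hence $k$ is constant on the interval, contrary to the hypothesis.

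(c) Fix a tight pair, a node $r\in C$, and rationals $0<t<t'<1$. The condition $k(t)\ne k(t')$ is open. It is dense by the argument of Lemma 3.9, using the witness $W$ with the cell boundary of $r$ placed between $t$ and $t'$. The parameter space is an open subset of a closed affine subspace of a Banach space, so Baire's theorem applies. The last claim follows from (a), (b) and Lemma 3.5(a). ∎

### A.2. Proofs from Section 3.3

Two augmented DAGs $\mathcal G^I$ and $\mathcal H^J$ have the same skeleton and v-structures exactly when three conditions hold:

- $\mathcal G$ and $\mathcal H$ are Markov equivalent;
- $I=J$;
- the edges between $I$ and its complement have the same directions.

*Proof of Theorem 3.13.* We may take all variables centered.

*Sufficiency.* Take a Gaussian family for the targets $I_e^g$, and let $j\in I_e^g\setminus I_e$. Write the equation of $j$ as $X_j=\sum_ia_iX_i+\sigma N$ in the control, and with $a_i',\sigma'$ in experiment $e$.

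Suppose $a_ia_i'>0$ for every parent $i$. In the experiment, multiply $X_j$ by $\sigma/\sigma'$ and each parent $X_i$ by $\sigma a_i'/(\sigma'a_i)$. This restores the control equation of $j$. It affects no other equation outside $I_e$, because $\mathrm{fa}(j)$ meets no other untargeted family.

Thus $\mathcal R_{\mathcal I}(\mathcal G)$ contains the part of $\mathcal R_{\mathcal I^g}(\mathcal G)$ where these signs agree. In particular, the two sets coincide near $(R,\dots,R)$ for faithful $R$. The larger set is an analytic image of a connected open parameter set, and the signs agree on a nonempty open subset. So the two sets satisfy the same polynomial equations. Finally, the graphical condition gives $\mathcal R_{\mathcal I^g}(\mathcal G)=\mathcal R_{\mathcal J^g}(\mathcal H)$.

*Necessity.* Gaussian CI relations are polynomial equations, so the DAGs are Markov equivalent by (F3). By the first part, we may replace all targets by their Gaussian closures. Fix $e$, and let $U$ and $W$ be the untargeted nodes in $\mathcal G$ and $\mathcal H$. Every untargeted family now meets another untargeted family.

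Regress each $X_j$ on its parents in $\mathcal H$, with coefficients $a_{ij}$ and residual variance $\sigma_j^2$. The quantity $b_{ij}=a_{ij}^2\sigma_i^2/\sigma_j^2$ is invariant under rescaling, and it is a rational function of the correlations. The model of $\mathcal H$ satisfies
$$b^e_{ij}=b^0_{ij}\qquad\text{if }i\to j\text{ in }\mathcal H\text{ and }i,j\in W,\tag{4}$$
$$b^e_{ij}\,b^0_{ik}=b^0_{ij}\,b^e_{ik}\qquad\text{if }j\leftarrow i\to k\text{ in }\mathcal H\text{ and }j,k\in W.\tag{5}$$
Hence so does the model of $\mathcal G$. The same holds with the roles of the graphs exchanged.

We test these equations on families for $\mathcal G$ with only a few *active* edges. Active coefficients and all noise variances equal one, unless stated otherwise. All other coefficients are zero.

*Step 1: $U$ and $W$ span the same edges.* Activate one edge within $W$. Its value of $b$ is $\rho^2/(1-\rho^2)$, where $\rho$ is the correlation of its endpoints. If an endpoint lies outside $U$, changing its noise variance violates (4). The claim follows by symmetry.

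*Step 2: $U=W$.* Suppose $j\leftarrow i\to k$ in $\mathcal H$, where $j,k\in W$ are nonadjacent and $i\notin W$. Activate these two edges. They do not form a collider in $\mathcal G$.

If the head in $\mathcal G$ of one of them lies outside $U$, deleting that edge in the experiment violates (5). So both heads lie in $U$. If the edges formed a directed path in $\mathcal G$, one of them would lie within $U$ but not within $W$, contradicting Step 1. Therefore $j\leftarrow i\to k$ in $\mathcal G$ as well, and $j,k\in U$.

Every node of $W$ has a neighbor in $W$ or is an endpoint of such a fork. Hence $W\subseteq U$, and symmetry gives equality.

*Step 3: the edges leaving or entering $U$ agree.* Suppose $i\notin U$ and $j\in U$, with $i\to j$ in $\mathcal G$ and $j\to i$ in $\mathcal H$. The other case is symmetric. We vary the noise variance $\tau$ of $X_i$.

First suppose $j$ has a neighbor $k\in U$. Activate $i\to j$ and the edge between $j$ and $k$.

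- If $i$ is not a parent of $k$ in $\mathcal H$, the value of $b$ on the second edge is $1+\tau$ or $1/(1+\tau)$, according to its direction in $\mathcal G$.
- If $i\to k$ in $\mathcal H$, then $j\to k$ in $\mathcal H$ by acyclicity. The regression of $X_k$ on $(X_i,X_j)$ does not depend on $\tau$, and its coefficient $a_{jk}$ is nonzero. However, $\sigma_j^2=\operatorname{var}(X_j)$ does depend on $\tau$.

Both cases violate (4).

If $j$ has no neighbor in $U$, Step 2 gives a fork $j\leftarrow l\to k$ in both graphs, with $k\in U$ nonadjacent to $j$. We have $l\ne i$, since $j\to i$ in $\mathcal H$. Activate this fork and $i\to j$. Then $b_{lj}/b_{lk}=1/(1+\tau)$, which violates (5). ∎

*Proof of Theorem 3.14.* We work on $\mathbb R^p$.

*Sufficiency.* Put $D_e=\mathrm{de}(I_e)$ and $D_0=\emptyset$. The closure of $D_e$ is $I_e^a$, and batch maps preserve total variation distance. By (1), it therefore suffices to approximate any family $(g^e)$ generated by general interventions on the sets $D_e$ by members of $\mathcal B_{\mathcal I}(\mathcal G)$. Write $g_j^e$ for its mechanisms.

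Choose $L$ so that every $g^e$ gives mass at least $1-\varepsilon$ to $[-L,L]^p$. Let $\mu^e_j=3Le$ for $j\in D_e$, and let $\mu^e_j=0$ otherwise.

Fix a node $j$ with parent set $P$. Consider the cubes $\mu^e_P+[-L,L]^P$ for $e=0$ and for those $e$ with $P\cap D_e\neq\emptyset$. They are pairwise disjoint. On the cube with index $e$, define the control mechanism by
$$f_j(x_j\mid x_P)=g^e_j(x_j-\mu^e_j\mid x_P-\mu^e_P).$$
Elsewhere use $g^0_j$. For $j\in I_e$, let experiment $e$ use the displayed formula for all $x_P$.

This gives a family $(f^e)\in\mathcal M_{\mathcal I}(\mathcal G)$. We claim that $f^e(x+\mu^e)=g^e(x)$ on $[-L,L]^p$. The factors of nodes that lie in $I_e$ or have a parent in $D_e$ match by construction. Every other node lies outside $D_e$, has unshifted parents, and uses $g^0_j=g^e_j$. After the batch map $x\mapsto x-\mu^e$, each $f^e$ is thus within $\varepsilon$ of $g^e$.

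*Necessity.* A CI relation is an identity between marginal densities. It passes to total variation limits along an almost everywhere convergent subsequence. So the DAGs are Markov equivalent.

Fix $e$, and let $U=V\setminus I_e^a$ and $W=V\setminus J_e^a$. Each set contains its own ancestors in its graph, and each spans a subgraph with no isolated node. In the model of $\mathcal H$, the copula of $X_W$ is the same in the control and in experiment $e$. This also passes to limits.

Suppose an edge $i\to j$ of $\mathcal G$ lies within $W$ but not within $U$. Then $j\in I_e^a$. Take a control in which only this edge is active, and delete the edge in experiment $e$. By the first part, this family is in the closure of $\mathcal B_{\mathcal I}(\mathcal G)$. It changes the copula of $X_W$, a contradiction.

By symmetry, $U$ and $W$ span the same edges, so $U=W$. In both graphs, every edge between $U$ and its complement points out of $U$. ∎

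*Proof of Proposition 3.16.* Let $(g^e_n)\in\mathcal B^\Lambda_{\mathcal I}(\mathcal G)$ converge in $L^1$ to positive densities $(g^e)$. Write the undistorted families $(f^e_n)$ on the scale of the control, so that $f^0_n=g^0_n$.

Since $f^e_n\le\Lambda g^0_n$, the Dunford–Pettis theorem gives a subsequence along which $f^e_n$ converges weakly in $L^1$ to a density $f^e$. The limit satisfies $\Lambda^{-1}g^0\le f^e\le\Lambda g^0$.

The batch map from $g^e_n$ to $f^e_n$ consists of the quantile maps between their marginals. The limiting marginal distribution functions are continuous and strictly increasing. So these maps converge locally uniformly to a batch map $\psi$ with $\psi_\#g^e=f^e$. The density $g^e$ inherits the CI relations of $\mathcal G$, and hence so does $f^e$.

Each required invariance reads $f^e_n(x_j,x_C)=w_n(x_C)\,g^0_n(x_j,x_C)$, where $0\le w_n\le\Lambda$. Pass to a weak-\* limit $w$ of the $w_n$. Since $g^0_n$ converges in norm, we obtain $f^e(x_j,x_C)=w(x_C)\,g^0(x_j,x_C)$. This is the same invariance, so the set is closed.

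By Lemma 3.9, both pairs have rank-faithful families arbitrarily close to the uniform family, and these satisfy the bound $\Lambda$. If the pairs are not batch equivalent, the proof of Theorem 3.8 shows that one of these families lies outside the batch model of the other pair. By closedness, it lies outside the closure of that pair's set $\mathcal B^\Lambda$. ∎

## B. Proofs from Section 4

*Proof of Theorem 4.1.* The copula of a regular density is regular. The empirical measure of the normalized ranks differs from the copula by $O_P(n^{-1/2})$, uniformly over axis-parallel boxes. This follows from the uniform convergence of empirical distribution functions at that rate, since every copula has a Lipschitz distribution function.

A cube of side $b$ has probability at least a constant times $b^{|C|}$, and $F_e(y\mid x)$ is Lipschitz in $x$. Hence
$$\sup_{x,y}\big|\hat F_e(y\mid x)-F_e(y\mid x)\big|=O_P\big(b+n^{-1/2}b^{-|C|}\big)=O_P(b).$$
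For distribution functions $F,G$ with $F$ continuous, integration by parts gives
$$\Big|\int\hat F\,d\hat G-\int F\,dG\Big|\le\|\hat F-F\|_\infty+\|\hat G-G\|_\infty.$$
So $\hat\alpha_e$ and $\hat\beta_e$ also have error $O_P(b)$, which is $o_P(1/\log n)$. There are finitely many tests. With probability tending to one, each reports agreement exactly when the population quantities are equal. Assume this event.

Step 1 is correct by faithfulness. By Proposition 3.6 and rank-faithfulness, the test of step 2 accepts exactly the invariant tight pairs. The proof of Lemma 3.5 places each anchored node in such a pair lying within one block, and hence with $|C|\le s$. So the marked pairs cover exactly $K(I_e)$.

Step 3 then marks exactly $K(I_e)\setminus\mathrm{de}(I_e)$, which is $V\setminus\mathrm{de}(\bar I_e)$ by Lemma 3.5(c). Step 4 is correct by Lemmas 3.4 and 3.5(b). These answers determine the batch equivalence class by Lemma 3.4(a) and Theorem 3.8.

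For an invariant pair, equation (3) holds on the copula scale with the calibration maps. At $x=0$ it gives $\psi_j=F_0(\cdot\mid0)^{-1}\circ F_e(\cdot\mid0)$. The density of $F_0(\cdot\mid0)$ is bounded below, so $\hat\psi_j$ has uniform error $O_P(b)$.

Finally, there are $O(p^{s+1})$ pairs with $|C|\le s$, and each needs $O(s)$ tests per experiment. ∎
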